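# A short proof that crooked cross cuts suffice for two integer variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dash, Dey and Günlük proved that crooked cross cuts give the convex hull of a rational mixed-integer polyhedral set when the coefficient matrix of the integer variables has rank at most two. Their proof rests on a planar covering result, obtained from the classification of maximal lattice-free convex sets. We give a short, self-contained proof that needs no classification. The disjunction is read off from the barycentric coordinates of one lattice triangle, using the fact that three points cannot be paired off. The proof applies to every valid inequality, with real coefficients. It also recovers their characterization of the crooked cross closure and their results for closed, bounded, convex relaxations.

## 1 Introduction

Consider the set

$$P=\{(x,y)\in\mathbb Z^{n_1}\times\mathbb R^{n_2} : Ax+Gy=b,\ y\ge 0\},$$

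where $A,G,b$ are rational, and write $P^{LP}$ for its continuous relaxation. Call an affine function $\pi x-\gamma$ *integral* if $\pi\in\mathbb Z^{n_1}$ and $\gamma\in\mathbb Z$. Two integral functions $u,v$ determine four *atoms* in $\mathbb R^{n_1}$:

$$\begin{aligned}
D_1&=\{u\le 0,\ v-u\le 0\}, &\qquad D_2&=\{u\le 0,\ v-u\ge 1\},\\
D_3&=\{u\ge 1,\ v\le 0\}, & D_4&=\{u\ge 1,\ v\ge 1\}.
\end{aligned}\tag{1}$$

Their union $D(u,v)$ is a *crooked cross (CC) disjunction*. It contains every point at which both $u$ and $v$ take integer values. A linear inequality is a *CC cut* for $P$ if, for some pair $u,v$, it holds at every $(x,y)\in P^{LP}$ with $x\in D(u,v)$. The *CC closure* $P_{CC}$ consists of the points of $P^{LP}$ that satisfy all CC cuts, so $\operatorname{conv}(P)\subseteq P_{CC}$. These are the definitions of Dash, Dey and Günlük [4, 5], with $u=\pi_1x-\gamma_1$ and $v=\pi_2x-\gamma_2$.

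It is shown in [4] that every valid inequality for $P$ is a CC cut when $n_1=2$, and that every facet-defining inequality of $\operatorname{conv}(P)$ is a CC cut when $\operatorname{rank}(A)=2$. In both cases $P_{CC}=\operatorname{conv}(P)$. The geometric core of the argument is quoted from [5]: the interior of a maximal lattice-free convex set in the plane avoids some CC disjunction. That result relies on the classification of such sets into splits, quadrilaterals and three types of triangles, due to Lovász [8] and to Dey and Wolsey [6]. We know of no earlier proof that bypasses the classification.

In Section 2 we prove the planar result directly. A single argument handles every set whose closure contains three non-collinear integer points, whatever its shape. Any other set lies in a split or can be enlarged to one of this kind. In Section 3 we deduce that every valid inequality for $P$ is a CC cut when $\operatorname{rank}(A)\le2$, and we obtain the description of $P_{CC}$ in [4] as a corollary. Section 4 treats closed, bounded, convex relaxations. No result of [4] or [5] is assumed, and the classical facts we need are stated where they are used.

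## 2 Lattice-free convex sets in the plane

In this section a *lattice-free set* is an **open** convex subset of $\mathbb R^2$ that contains no integer point. If $K$ is a nonempty lattice-free set and $z\in\mathbb Z^2$, the separation theorem gives an affine function $\ell_z$ such that

$$\ell_z(z)=0,\qquad \ell_z>0\ \text{ on }K,\qquad\text{and hence}\qquad \ell_z\ge0\ \text{ on }\operatorname{cl}(K).$$

In particular, $K$ misses every set on which some $\ell_z$ is nonpositive.

**Lemma 2.1.** *Let $K$ be a lattice-free set whose closure contains three non-collinear integer points. Then $K$ is disjoint from some CC disjunction.*

*Proof.* Choose non-collinear integer points $p_1,p_2,p_3\in\operatorname{cl}(K)$ spanning a triangle of least area. This triangle contains no other integer point, so $p_2-p_1$ and $p_3-p_1$ form a basis of $\mathbb Z^2$. Its barycentric coordinates $\lambda_1,\lambda_2,\lambda_3$ are therefore integral functions, and they sum to $1$. We make three observations, in which $\{i,j,k\}=\{1,2,3\}$.

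(a) *$K$ misses $\{\lambda_i\le0,\ \lambda_j\le0\}$.* For $z=p_k$ we have
$$\ell_z=\ell_z(p_i)\,\lambda_i+\ell_z(p_j)\,\lambda_j .$$
Both coefficients are nonnegative, so $\ell_z\le0$ on this set.

(b) *$K$ misses $\{\lambda_i\ge1,\ \lambda_k\ge1\}$.* The integer point $z=p_i+p_k-p_j$ has $\lambda_i(z)=\lambda_k(z)=1$. Therefore
$$\ell_z=\ell_z(p_k)\,(1-\lambda_i)+\ell_z(p_i)\,(1-\lambda_k),$$
which is nonpositive on this set.

(c) *For each $i$ there is an index $\sigma(i)\ne i$ such that $K$ misses $\{\lambda_i\ge1,\ \lambda_{\sigma(i)}\le0\}$.* For $z=p_i$, name the other two indices so that $\ell_z=\alpha\lambda_j+\beta\lambda_k$ with $0\le\alpha\le\beta$. Then
$$\ell_z=\alpha\,(1-\lambda_i)+(\beta-\alpha)\,\lambda_k ,$$
so we can take $\sigma(i)=k$.

The map $\sigma$ has no fixed point. If $\sigma\circ\sigma$ were the identity, then $\sigma$ would split $\{1,2,3\}$ into pairs, which is impossible. Hence there are *distinct* indices $j,i,k$ with $\sigma(j)=i$ and $\sigma(i)=k$. Put $u=\lambda_i$ and $v=1-\lambda_k$, so that $v-u=\lambda_j$. The atoms (1) become

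$$\begin{aligned}
D_1&=\{\lambda_i\le0,\ \lambda_j\le0\}, &\qquad D_2&=\{\lambda_i\le0,\ \lambda_j\ge1\},\\
D_3&=\{\lambda_i\ge1,\ \lambda_k\ge1\}, & D_4&=\{\lambda_i\ge1,\ \lambda_k\le0\}.
\end{aligned}$$

Now $K$ misses $D_1$ by (a) and $D_3$ by (b). It misses $D_2$ and $D_4$ by (c), applied to $j$ and to $i$ respectively. ∎

For unbounded sets we use Kronecker's theorem [7, Chapter XXIII] in the following form: if $r\in\mathbb R^2$ is not a real multiple of an integer vector, then $\{z-tr: z\in\mathbb Z^2,\ t\ge0\}$ is dense in $\mathbb R^2$.

**Theorem 2.2.** *Every open convex set $K\subseteq\mathbb R^2$ with no integer point is disjoint from some CC disjunction.*

*Proof.* We may assume that $K$ is nonempty. The union of a chain of lattice-free sets is lattice-free, so by Zorn's lemma we may also assume that $K$ is maximal under inclusion.

Suppose first that $K$ is unbounded. As it is open and convex, there is a vector $r\ne0$ with $K+tr\subseteq K$ for all $t\ge0$. Thus $K$ contains no point $z-tr$ with $z\in\mathbb Z^2$ and $t\ge0$. By Kronecker's theorem, $r$ is a multiple of an integer vector. Let $\pi$ be a primitive integer vector orthogonal to $r$. If $K$ met a line $\pi x=\gamma$ with $\gamma\in\mathbb Z$, it would contain a half-line of that line, and hence an integer point. So $0<u<1$ on $K$ for some integral function $u=\pi x-\gamma$, and $K$ misses $D(u,v)$ for every $v$.

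Now suppose that $K$ is bounded, and let $Z=\operatorname{cl}(K)\cap\mathbb Z^2$. By Lemma 2.1 it suffices to show that $Z$ is not contained in a line. Assume that it is. Then there is a set $H\supseteq K$ that misses $Z$ and is the intersection of at most two open half-planes:

- If $|Z|\le2$, take $H=\{x:\ell_z(x)>0\text{ for all }z\in Z\}$.
- If $|Z|\ge3$, take $H=\{\ell_z>0\}$, where $z\in Z$ lies between two other points of $Z$. Since $\ell_z$ is nonnegative at those two points and zero at $z$, it vanishes on the whole line.

As $K$ is bounded, the integer points outside $Z$ are at distance at least some $\varepsilon>0$ from $K$. Hence
$$K'=\{x\in H:\operatorname{dist}(x,K)<\varepsilon\}$$
is a lattice-free set containing $K$. The set $H$ is convex and unbounded, so it contains a boundary point of $K$. This point lies in $K'\setminus K$, contradicting maximality. ∎

The enlargement in the last paragraph is a small part of the usual proof of Lovász's theorem; see [1, 3]. The earlier argument closest to Lemma 2.1 is that of Averkov and Wagner [2, Lemma 5.1]. To characterize maximal lattice-free triangles with exactly three integer points, they use barycentric coordinates, the points $p_i+p_k-p_j$, and a map on three indices that they show to be a cyclic shift. The new observation here is that $\sigma$ can be defined for any set as in Lemma 2.1, and that it need not be cyclic. A path $j\to i\to k$ through the three indices always exists, and it already determines a CC disjunction. This removes the need to distinguish between shapes.

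## 3 Mixed-integer polyhedral sets of rank at most two

For a matrix $W\in\mathbb Z^{2\times n_1}$, define

$$P(W)=\{(x,y)\in P^{LP}: Wx\in\mathbb Z^2\}.$$

The passage from the plane to $P$ uses two devices from [4]: projecting the points that violate an inequality and relaxing by one unit, and rounding in a unimodular basis. Stating the first step for an arbitrary $W$ gives all the polyhedral results at once.

**Lemma 3.1.** *For any $W\in\mathbb Z^{2\times n_1}$, every linear inequality valid for $P(W)$ is a CC cut for $P$.*

*Proof.* Let $cx+dy\ge f$ be valid for $P(W)$, where $c,d,f$ are real. Then the set
$$S=\{Wx:(x,y)\in P^{LP},\ cx+dy<f\}\subseteq\mathbb R^2$$
contains no integer point. To describe $S$, apply Fourier–Motzkin elimination to $x$ and $y$ in the system
$$z=Wx,\qquad Ax+Gy=b,\qquad y\ge0,\qquad cx+dy<f,$$
with each equation written as two nonstrict inequalities. Each step compares every lower bound on a variable with every upper bound, and the comparison is strict exactly when at least one of the two bounds is strict. Nonstrict inequalities therefore arise only from nonstrict ones, and they remain rational. After scaling,
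$$S=\{z: Bz\le e,\ B'z<e'\}$$
with $B$ and $e$ integral. The open convex set
$$K=\{z: Bz<e+\mathbf 1,\ B'z<e'\}$$
contains $S$ and has the same integer points as $S$, namely none. By Theorem 2.2, $K$ misses a CC disjunction $D(u,v)$ in the plane.

The functions $u\circ W$ and $v\circ W$ are integral. If $(x,y)\in P^{LP}$ and $x\in D(u\circ W,v\circ W)$, then $Wx\in D(u,v)$. Hence $Wx\notin S$, which means that $cx+dy\ge f$. ∎

To pass from inequalities to convex hulls we use Meyer's theorem [9]: the points of a rational polyhedron at which specified coordinates are integral have a polyhedral convex hull.

**Theorem 3.2.** *If $\operatorname{rank}(A)\le2$, and in particular if $n_1=2$, then every linear inequality valid for $P$ is a CC cut. Consequently $P_{CC}=\operatorname{conv}(P)$.*

*Proof.* Let $s=\operatorname{rank}(A)$. By the Hermite normal form [10, Chapter 4], there is a unimodular matrix $U$ such that only the first $s$ columns of $AU$ are nonzero. Let $W$ consist of the first $s$ rows of $U^{-1}$ and $2-s$ zero rows.

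Take $(x,y)\in P(W)$ and put $w=U^{-1}x$. The first $s$ entries of $w$ are integers. Rounding the other entries up or down expresses $w$ as a convex combination of integer vectors $w'$ with $AUw'=AUw=Ax$. Each point $(Uw',y)$ lies in $P$, so $(x,y)\in\operatorname{conv}(P)$.

Thus every inequality valid for $P$ is valid for $P(W)$, and is a CC cut by Lemma 3.1. By Meyer's theorem these inequalities define $\operatorname{conv}(P)$, which gives the last claim. ∎

Theorem 3.2 contains Lemma 2.1 and Theorem 4.1 of [4]. Theorem 3.1 of that paper, which is used there to reach the rank-two case, is now a corollary.

**Corollary 3.3.** *For $A$ of any rank, $P_{CC}=\bigcap_{W\in\mathbb Z^{2\times n_1}}\operatorname{conv}(P(W))$.*

*Proof.* Introduce integer variables $z=Wx$, apply Meyer's theorem, and project out $z$. This shows that $\operatorname{conv}(P(W))$ is a polyhedron. By Lemma 3.1 its defining inequalities are CC cuts, so it contains $P_{CC}$.

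Conversely, consider a CC cut obtained from $D(u,v)$, and let the rows of $W$ be the linear parts of $u$ and $v$. Both functions take integer values on $P(W)$, so the cut is valid for $\operatorname{conv}(P(W))$. ∎

## 4 Extensions to closed, bounded, convex relaxations

Theorem 2.2 also gives the results of [4, Section 5]. For a mixed-integer set $Q$ with a convex relaxation, define CC cuts, $Q_{CC}$ and $Q(W)$ as before, with that relaxation in place of $P^{LP}$.

**Proposition 4.1.** *Let $\mathcal C$ be a closed, bounded, convex set.*

*(i) If $Q=\{(x,y)\in\mathbb Z^{n_1}\times\mathbb R^{n_2}:(x,y)\in\mathcal C\}$, then $Q_{CC}=\bigcap_{W\in\mathbb Z^{2\times n_1}}\operatorname{conv}(Q(W))$. In particular, $Q_{CC}=\operatorname{conv}(Q)$ when $n_1=2$.*

*(ii) If $Q=\{(x,y)\in\mathbb Z^{n_1}\times\mathbb R^{n_2}:(Ax,y)\in\mathcal C\}$, where $A$ is an integer matrix of rank $2$, then $Q_{CC}=\operatorname{conv}(Q)$.*

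*Proof.* (i) The set $Q(W)$ is compact, and so is its convex hull. Any point outside this hull therefore violates some inequality $cx+dy\ge f$ that holds strictly on $Q(W)$. The set
$$\{Wx:(x,y)\in\mathcal C,\ cx+dy\le f\}$$
is compact and convex and has no integer point. Its open $\varepsilon$-neighborhood is thus lattice-free for small $\varepsilon>0$, and misses a CC disjunction by Theorem 2.2. As in Lemma 3.1, composing with $W$ shows that $cx+dy\ge f$ is a CC cut. Hence $Q_{CC}\subseteq\operatorname{conv}(Q(W))$ for every $W$. The reverse inclusion follows as in Corollary 3.3. For $n_1=2$, take $W$ to be the identity matrix.

(ii) A unimodular change of the variables $x$ preserves CC cuts. We may therefore assume that $A=[\,T\ \ 0\,]$, where $T$ has two linearly independent columns. The set $\mathcal C'=\{(z,y):(Tz,y)\in\mathcal C\}$ is then compact and convex. Let $Q'=\mathcal C'\cap(\mathbb Z^2\times\mathbb R^{n_2})$. Up to the order of the coordinates, $Q=Q'\times\mathbb Z^{n_1-2}$, with relaxation $\mathcal C'\times\mathbb R^{n_1-2}$. Every CC cut for $Q'$ is a CC cut for $Q$, so (i) gives
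$$Q_{CC}\subseteq\operatorname{conv}(Q')\times\mathbb R^{n_1-2}=\operatorname{conv}(Q).$$
The reverse inclusion holds because CC cuts are valid for $Q$. ∎
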